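# Optimal Rates for Stable Proper Online Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proper online regression with the absolute loss over a class $\mathcal F$ with sequential fat-shattering dimensions $s(\alpha)=\mathrm{sfat}_\alpha(\mathcal F)$. The learner plays distributions on $\mathcal F$ that move by at most $\eta$ in total variation per round. In the realizable setting, Daskalakis and Golowich (2022) obtained cumulative loss $O(\eta^{-1}\log^6T)\cdot\int_0^1\min\{T,s(\alpha)\}\,d\alpha$. Chase and Mehalel (2026) reduced $\log^6T$ to $\log T$ for binary classes without the stability requirement. We settle the general problem up to universal constants.

- We give a stable proper learner with cumulative loss
$$O\left(\int_0^1\Big[s(\alpha)\log\Big(1+\frac{T}{s(\alpha)}\Big)+\min\Big\{T,\frac{s(\alpha)}{\eta}\Big\}\Big]\,d\alpha\right).$$
It does not need to know $T$. On non-realizable sequences it pays, in addition, a constant times the loss of the best hypothesis.
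- We prove a matching lower bound for every non-increasing $s$, every $T$ and every $\eta$.

Thus the costs of properness and stability add rather than multiply. This is new even for Littlestone dimension $d\le\eta T$, where the optimal loss is $\Theta(d\log(eT/d)+d/\eta)$.

## 1 Introduction

An online learner is *proper* if it predicts with members of the class it is learning. Properness is forced whenever the hypotheses are the only available decisions, as with the actions of a player in a game. One often also wants the learner to be *stable*, so that others who respond to it face a slowly changing environment.

Without these requirements, realizable online learning is well understood, both for classification [Lit88] and for regression [AHKKV23]. Daskalakis and Golowich [DG22] showed that one learner can meet both requirements for every real-valued class of finite sequential fat-shattering dimension, and used it to obtain fast rates for learning in games. Their upper bound exceeds their lower bound by a factor $\eta^{-1}\log^7T$. To our knowledge, the gap has since been closed only for binary classes without stability [CM26]. This paper closes it in general.

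### 1.1 Model and overview of results

Fix a nonempty class $\mathcal F\subseteq[0,1]^{\mathcal X}$. In round $t$, a proper learner uses the past examples to choose a finitely supported distribution $\mu_t$ on $\mathcal F$. It then sees $(x_t,y_t)\in\mathcal X\times[0,1]$. Write
$$\mathrm{Loss}_T=\sum_{t=1}^T\mathbb E_{f\sim\mu_t}|f(x_t)-y_t|,\qquad L_T^\star=\inf_{f\in\mathcal F}\sum_{t=1}^T|f(x_t)-y_t|.$$
A sequence is *realizable* if some $f\in\mathcal F$ has zero loss on it. For $\eta\in(0,1]$, the learner is *$\eta$-stable* if $\|\mu_{t+1}-\mu_t\|_1\le2\eta$ always holds. Every learner is $1$-stable. Our upper bounds hold for each individual sequence, so they also apply to adversaries who react to the learner's earlier draws.

A *profile* is a non-increasing function $s:(0,1]\to\{0,1,2,\dots,\infty\}$. The profile of $\mathcal F$ is $s(\alpha)=\mathrm{sfat}_\alpha(\mathcal F)$ (Definition 2.1). The main theorem of [DG22] (Theorem 5.15 of the arXiv version) gives an $\eta$-stable proper learner that satisfies, on realizable sequences,
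$$\mathrm{Loss}_T=O\Big(\frac{\log^6T}{\eta}\,R_T(s)\Big),\qquad R_T(s):=\inf_{\alpha\in[0,1]}\Big\{\alpha T+\int_\alpha^1s(u)\,du\Big\}.\tag{1}$$
We answer the following question.

> $(\star)$ *As a function of $s$, $T$ and $\eta$, what is the best cumulative loss that a stable proper learner can guarantee?*

**The optimal cumulative loss.** Define
$$\psi_{T,\eta}(d)=d\ln\Big(1+\frac Td\Big)+\min\Big\{T,\frac d\eta\Big\},\qquad\Psi_{T,\eta}(s)=\int_0^1\psi_{T,\eta}(s(\alpha))\,d\alpha,\tag{2}$$
with the limiting values $\psi_{T,\eta}(0)=0$ and $\psi_{T,\eta}(\infty)=2T$.

**Theorem 1.1** (Informal version of Theorem 5.5). *For every class $\mathcal F$ with profile $s$ and every $\eta\in(0,1]$, there is an $\eta$-stable proper learner such that, for all $T$ and all sequences,*
$$\mathrm{Loss}_T=O\big(\Psi_{T,\eta}(s)+L_T^\star\big).$$
*The implied constant is universal.*

Lemma A.1 shows that $\Psi_{T,\eta}(s)\le(\ln(eT)+1/\eta)R_T(s)$. So the factor $\eta^{-1}\log^6T$ in (1) can always be replaced by $\log T+1/\eta$, and for some profiles by less. The bound cannot be improved for any choice of parameters.

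**Proposition 1.2** (Lower bound). *For every profile $s$, $T\in\mathbb N$ and $\eta\in(0,1]$, there is a finite class $\mathcal F$ with $\mathrm{sfat}_\alpha(\mathcal F)\le s(\alpha)$ for all $\alpha$, on which every $\eta$-stable proper learner has $\mathrm{Loss}_T\ge\Psi_{T,\eta}(s)/192$ for some realizable sequence.*

**Rates for standard profiles.** Evaluating (2) gives the following.

**Corollary 1.3.** *Let $\eta T\ge2$. The optimal realizable loss of $\eta$-stable proper learners, in the worst case over classes with profile at most $s$, has the order shown in the last column. Constants depend only on $p$.*

| Profile $s(\alpha)$ | Upper bound of [DG22] | Optimal rate |
|---|---|---|
| constant $d$, $1\le d\le\eta T$ | $\eta^{-1}d\log^6T$ | $d\log(eT/d)+d/\eta$ |
| $\lfloor\alpha^{-p}\rfloor$, $0<p<1$ | $\eta^{-1}\log^6T$ | $\log T+1/\eta$ |
| $\lfloor\alpha^{-1}\rfloor$ | $\eta^{-1}\log^7T$ | $\log^2T+\eta^{-1}\log(\eta T)$ |
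| $\lfloor\alpha^{-p}\rfloor$, $p>1$ | $\eta^{-1}T^{1-1/p}\log^6T$ | $\eta^{-1/p}T^{1-1/p}$ |

*The first row also holds for binary classes of Littlestone dimension at most $d$.*

The worst-case rate for unrestricted improper learners is $\Theta(R_T(s))$; see the end of Appendix B. Hence, at $\eta=1$, properness costs a factor $\Theta(\log T)$ when $p\le1$ and only a constant factor when $p>1$. Corollary 5.6 extends the upper and lower bounds to all power losses, including the square loss.

We make no claim of computational efficiency. Also, $L_T^\star$ appears with a constant larger than one, so Theorem 1.1 gives robustness to corrupted labels but is not a regret bound.

### 1.2 Related work

**Proper online learning.** Hanneke, Livni and Moran [HLM21] constructed a proper learner with regret $\tilde O(\sqrt{dT})$ for Littlestone dimension $d$. The bound (1) comes from a multi-scale extension of their method, made stable by averaging over a sliding window.

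The closest later work is by Chase and Mehalel [CM26]. For binary classes they prove an $O(d\log T)$ upper bound and a matching lower bound for $T\ge d^2$. Their learner either approximates the Standard Optimal Algorithm by a mixture of hypotheses, or splits the version space into polynomially many classes of lower dimension. Their theorem does not cover real-valued classes or stability. Our upper bound uses a different method. The logarithmic part of our lower bound builds on their argument for finite classes of singletons, which we run at many scales inside one class.

**Improper regression.** Attias et al. [AHKKV23] characterize the optimal improper loss of each class, up to a factor of two, by its *online dimension*. Doron-Arad, Mehalel and Mossel [DMM26] bound that quantity by covering numbers.

The online dimension does not control proper learning, as a variant of the Cantor classes of [DS14] shows. Take the functions $c_A\mathbf 1_A$, where $A$ ranges over the $T$-element subsets of $[2T]$ and the numbers $c_A\in[1/2,1]$ are distinct. An improper learner loses at most $1$ by predicting $0$ until a nonzero label reveals $A$. But every distribution on this class has mean at least $1/4$ at some point, and the adversary can label such a point $0$ in each of $T$ rounds.

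**Agnostic bounds.** Sequential covers and complexities [RST15, ABDMNY21, BDR21, ST26] lead to regret bounds for arbitrary labels. For a fixed nontrivial class these bounds are at least of order $\sqrt T$. In Corollary 1.3 they can therefore compete only when $p\ge2$.

**Origins of the techniques.** Defining a potential as a supremum over trees, and analyzing it by joining two trees under a new root, goes back to [Lit88]. The same device underlies the randomized Littlestone dimension [FHMM23], which also uses random walks on incomplete trees, and the relaxation and Burkholder methods [RSS12, FRS18]. Our prediction rule can be viewed as posterior sampling [RV16] against a worst-case prior, in the spirit of [BDKP15]. Lemma 4.2 is a weighted relative of the Sauer–Shelah lemma for trees [RST15, Bha21]. Random subsampling of rounds was used in [ABDMNY21] to remove the horizon from covering bounds.

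## 2 Preliminaries

**Notation.** For an example $z=(x,y)$, let $e_z(f)=|f(x)-y|$. The set of finitely supported distributions on $\mathcal F$ is $\Delta^\circ(\mathcal F)$. For a finitely supported measure $\nu$, we write $\langle\nu,h\rangle=\sum_f\nu(f)h(f)$ and $\nu(h>\alpha)=\nu(\{f:h(f)>\alpha\})$. Every $e\in[0,1]$ satisfies
$$e=2\int_0^{1/2}\mathbf 1[e>2\gamma]\,d\gamma,\qquad\int_0^{1/2}\mathbf 1[e>\gamma]\,d\gamma\le e.\tag{3}$$

**Definition 2.1** (Sequential fat-shattering dimension). Consider a complete binary tree whose internal nodes $v$ carry a point $x_v\in\mathcal X$ and a threshold $\vartheta_v\in[0,1]$. A class $V$ *$\gamma$-shatters* the tree if every root-to-leaf path has some $f\in V$ with $f(x_v)\ge\vartheta_v+\gamma/2$ wherever the path takes the upper child and $f(x_v)\le\vartheta_v-\gamma/2$ wherever it takes the lower child. The supremum of the depths of such trees is $\mathrm{sfat}_\gamma(V)$. We set $\mathrm{sfat}_\gamma(\emptyset)=-1$.

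For binary classes and $\gamma\in(0,1]$, this is the Littlestone dimension. The upper bound uses monotonicity in $V$ and the following standard fact.

**Lemma 2.1.** *Let $V',V''\subseteq V\ne\emptyset$. Suppose that, for some $x$ and $u$, we have $f(x)\le u$ on $V'$ and $f(x)\ge u+\gamma$ on $V''$. Then $\mathrm{sfat}_\gamma(V)\ge1+\min\{\mathrm{sfat}_\gamma(V'),\mathrm{sfat}_\gamma(V'')\}$.*

*Proof.* This is trivial if $V'$ or $V''$ is empty. Otherwise, join equally deep trees shattered by $V'$ and $V''$ under a root with point $x$ and threshold $u+\gamma/2$. ∎

The case $|\mathcal F|=1$ is trivial. In Sections 4 and 5 we assume $|\mathcal F|\ge2$ and let $s$ be the profile of $\mathcal F$, so that $\Psi_{T,\eta}(s)>0$.

## 3 Overview of techniques

### 3.1 One potential for all scales

A natural approach to regression runs one learner at each scale and reconciles their predictions. It is hard to make the reconciled prediction proper without losing logarithmic factors. We instead let the learner optimize over a single family of objects that involves no scale.

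The objects are finite binary trees with hypotheses at the leaves and examples at the internal nodes. An example earns value when it is fitted well below one child and badly below the other. The learner takes a tree of nearly maximal value, penalized by past losses, and plays the hypothesis at the end of a random walk. If it then suffers a large loss, the new example can serve as the root of a better tree, unless the potential has dropped. So its total loss is controlled by the largest value of any tree (Lemma 4.1).

For a fixed tree, the value is linear in the loss function. We can therefore bound it at each scale separately (Lemma 4.2) and integrate using (3). This needs no discretization and no minimax theorem.

### 3.2 Separating the two costs

A learner that reacts only once every $1/\eta$ rounds must pay $\Omega(\eta^{-1}\log(\eta T))$ on singletons, because the adversary can repeat each example $1/\eta$ times. To do better, the learner has to correct small errors promptly.

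We divide time into blocks of length $O(1/\eta)$. Inside a block, each example deletes mass from the current distribution. Hypotheses at upper quantile $u$ of the error are deleted at a rate of about $\min\{1,\eta/\sqrt u\}$. Since $u^{-1/2}$ is integrable, only $O(\eta)$ mass moves. Yet at every scale simultaneously, an error set of mass $p$ is deleted at rate at least about $\min\{1,\eta/\sqrt p\}$.

Fix a scale of dimension $d$. Rounds with $p\lesssim\eta^2$ are corrected at once and contribute $O(d\log(eT/d))$. Rounds with larger $p\approx4^{-j}$ contribute $O(d(j+1)2^{-j}/\eta)$, which sums to $O(d/\eta)$ with no logarithm (Lemma 5.3). Finally, we fade between two staggered copies of this procedure to hide the jumps at block boundaries.

## 4 An optimal proper cumulative loss bound

We first treat $\eta=1$ and a known horizon. Both lemmas of this section are stated in the generality needed in Section 5.

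### 4.1 Comparison trees

**Definition 4.1** (Comparison tree). Let $\mathcal B$ be a set. A *comparison tree over $\mathcal B$* is a finite rooted tree $\tau$ in which each internal node $v$ has two children $v0,v1$ and a label $B_v\in\mathcal B$, and each leaf carries a member of $\mathcal F$.

A fair random walk down from the root ends at a leaf, whose hypothesis we call $\mathbf f$. Let $\pi_\tau$ be the law of $\mathbf f$, and let $\pi_v$ be its law given that the walk visits $v$. Let $P_v=2^{-\mathrm{depth}(v)-1}$. This is the probability of visiting $v0$, and also that of visiting $v1$.

Suppose we are given a cost $c:\Delta^\circ(\mathcal F)\times\mathcal B\to\mathbb R$ and penalties $h_B:\mathcal F\to[0,\infty)$ for $B\in\mathcal B$. The cost need not be convex. Define
$$\mathrm{val}(\tau)=\sum_vP_v\big(c(\pi_{v1},B_v)-\langle\pi_{v0},h_{B_v}\rangle\big).$$
Sums over $v$ always run over internal nodes.

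> **Algorithm 1: Follow the Best Tree.** Input: $c$, $(h_B)$ and $\delta>0$. For $j=1,2,\dots$:
>
> 1. Set $H_{j-1}=\sum_{i<j}h_{B_i}$ and $\Phi_{j-1}=\sup_\tau\{\mathrm{val}(\tau)-\langle\pi_\tau,H_{j-1}\rangle\}$.
> 2. Choose a tree $\tau_j$ that comes within $2^{-j}\delta$ of this supremum.
> 3. Output $\pi^{(j)}=\pi_{\tau_j}$ and receive $B_j\in\mathcal B$.

**Lemma 4.1.** *Suppose $\mathrm{val}(\tau)\le D<\infty$ for all $\tau$. Then, for all $n$ and all $B_1,\dots,B_n$, Algorithm 1 satisfies*
$$\sum_{j=1}^nc(\pi^{(j)},B_j)\le D+\delta+\inf_{f\in\mathcal F}\sum_{j=1}^nh_{B_j}(f).$$

*Proof.* A single leaf has value zero and the penalties are nonnegative, so $-\inf_fH_j(f)\le\Phi_j\le D$. In particular the algorithm is well defined.

Let $\sigma$ be any tree. Form the tree $\tau$ with root label $B_j$, $0$-subtree $\sigma$ and $1$-subtree $\tau_j$. Then $2\pi_\tau=\pi_\sigma+\pi^{(j)}$ and
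$$2\,\mathrm{val}(\tau)=c(\pi^{(j)},B_j)-\langle\pi_\sigma,h_{B_j}\rangle+\mathrm{val}(\sigma)+\mathrm{val}(\tau_j).$$
Since $\tau$ is a candidate in the supremum defining $\Phi_{j-1}$,
$$2\Phi_{j-1}\ge c(\pi^{(j)},B_j)+\big(\mathrm{val}(\sigma)-\langle\pi_\sigma,H_j\rangle\big)+\Phi_{j-1}-2^{-j}\delta.$$
Taking the supremum over $\sigma$ gives $c(\pi^{(j)},B_j)\le\Phi_{j-1}-\Phi_j+2^{-j}\delta$. Now sum over $j$. ∎

### 4.2 Bounding the value of a tree

For a finite, possibly empty, list $S$ of examples, let
$$\mathrm{Err}_\gamma(S)=\{f\in\mathcal F:e_z(f)>\gamma\text{ for some }z\in S\}.$$

**Lemma 4.2.** *Let $d=\mathrm{sfat}_\gamma(\mathcal F)<\infty$ and $\lambda\in(0,1]$. Every comparison tree whose labels are finite lists $S_v$ of examples satisfies*
$$\sum_vP_v\Big(\pi_{v1}(\mathrm{Err}_{2\gamma}(S_v))-3\,\pi_{v0}(\mathrm{Err}_\gamma(S_v))-\lambda|S_v|\Big)\le3d\ln\frac4\lambda.$$

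*Proof.* Let $K=4/\lambda\ge4$. Define three functions of the random walk:

- $M$ is the number of steps $v\to v1$ for which $\mathbf f\in\mathrm{Err}_{2\gamma}(S_v)$.
- $M'$ is the number of steps $v\to v0$ for which $\mathbf f\in\mathrm{Err}_\gamma(S_v)$.
- $N$ is the sum of $|S_v|$ over the steps $v\to v1$.

The left side of the lemma equals $\mathbb E[M-3M'-\lambda N]$. For $V\subseteq\mathcal F$, put
$$Z_\tau(V)=\mathbb E\Big[(3/2)^M\,3^{-M'}\,e^{-N/K}\,\mathbf 1[\mathbf f\in V]\Big].$$
This is a measure in $V$, so it is monotone and subadditive. We claim that
$$Z_\tau(V)\le K^{\mathrm{sfat}_\gamma(V)}\quad\text{for all }\tau\text{ and all }V\subseteq\mathcal F.\tag{4}$$

We use induction on the size of $\tau$. The claim is clear if $V$ is empty or $\tau$ is a leaf. Otherwise, let the root have list $S$ of length $k$, and let $Z_0,Z_1$ be the measures of its two subtrees. Set
$$d_V=\mathrm{sfat}_\gamma(V),\qquad V_0=V\setminus\mathrm{Err}_\gamma(S),\qquad V_1=V\cap\mathrm{Err}_{2\gamma}(S).$$
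Conditioning on the first step gives
$$2Z_\tau(V)=\tfrac13Z_0(V)+\tfrac23Z_0(V_0)+e^{-k/K}\big(Z_1(V)+\tfrac12Z_1(V_1)\big).$$

*Case 1: $\mathrm{sfat}_\gamma(V_0)<d_V$.* By induction, the right side is at most $K^{d_V}\big(\frac13+\frac2{3K}+\frac32\big)\le2K^{d_V}$.

*Case 2: $\mathrm{sfat}_\gamma(V_0)=d_V$.* For each $(x,y)\in S$, every $f\in V_0$ has $|f(x)-y|\le\gamma$. By Lemma 2.1, both $\{f\in V:f(x)>y+2\gamma\}$ and $\{f\in V:f(x)<y-2\gamma\}$ have dimension at most $d_V-1$. These $2k$ sets cover $V_1$, so $Z_1(V_1)\le2kK^{d_V-1}$. The right side is therefore at most
$$K^{d_V}\big(1+e^{-k/K}(1+k/K)\big)\le2K^{d_V}.$$

This proves (4). Taking $V=\mathcal F$ and applying Jensen's inequality,
$$\ln(3/2)\,\mathbb EM\le\ln3\cdot\mathbb EM'+\tfrac\lambda4\,\mathbb EN+d\ln K.$$
The lemma follows because $1/\ln(3/2)\le\ln3/\ln(3/2)\le3$. ∎

**Proposition 4.3.** *For every $T$ there is a proper learner with $\mathrm{Loss}_T\le13\,\Psi_{T,1}(s)+6L_T^\star$ on every sequence.*

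*Proof.* For $\gamma\in(0,1/2)$ write $d=s(\gamma)$. Set $\lambda_\gamma=\min\{1,d/T\}$. Set $D_\gamma=3d\ln(4T/d)$ if $0<d<T$, and $D_\gamma=0$ otherwise. Every comparison tree labeled by single examples $z_v$ satisfies
$$\sum_vP_v\big(\pi_{v1}(e_{z_v}>2\gamma)-3\pi_{v0}(e_{z_v}>\gamma)-\lambda_\gamma\big)\le D_\gamma.$$
For $0<d<T$ this is Lemma 4.2. For $d=0$, let $\lambda\downarrow0$ in that lemma. For $d\ge T$, every summand is nonpositive.

Integrate against $2\,d\gamma$ over $(0,1/2)$ and use (3). For the choices
$$c(\pi,z)=\langle\pi,e_z\rangle-2\int_0^{1/2}\lambda_\gamma\,d\gamma,\qquad h_z=6e_z,$$
we get $\mathrm{val}(\tau)\le2\int_0^{1/2}D_\gamma\,d\gamma$ for all $\tau$. Lemma 4.1 gives
$$\mathrm{Loss}_T\le2\int_0^{1/2}(T\lambda_\gamma+D_\gamma)\,d\gamma+\delta+6L_T^\star.$$
Finally, $T\lambda_\gamma+D_\gamma\le6\psi_{T,1}(s(\gamma))$, and we take $\delta=\Psi_{T,1}(s)$. ∎

## 5 An optimal cumulative loss bound for a stable proper learner

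Fix $\eta\in(0,1]$ and set
$$w=\lceil5/\eta\rceil,\qquad m=2w\le12/\eta,\qquad\beta=\frac1{4m}.$$
A *block* is a sequence of at most $m$ examples.

### 5.1 Some results on quantile thinning

**Definition 5.1** (Quantile thinning). Given $\pi\in\Delta^\circ(\mathcal F)$ and a block $B=(z_1,\dots,z_n)$, let $\nu_1=\pi$. For $i\le n$, define
$$u_i(f)=\nu_i\big(\{g:e_{z_i}(g)\ge e_{z_i}(f)\}\big),\qquad r_i(f)=\min\Big\{1,\frac\beta{\sqrt{u_i(f)}}\Big\},$$
$$\nu_{i+1}(f)=(1-r_i(f))\,\nu_i(f),$$
where $\beta/0=\infty$. Put $\mathrm{cost}(\pi,B)=\sum_{i=1}^n\langle\nu_i,e_{z_i}\rangle$.

The measures $\nu_i$ are not normalized, and $\nu_i$ depends only on $\pi$ and $z_1,\dots,z_{i-1}$.

**Lemma 5.1.** *For each $i\le n$:*

*(a) $\|\nu_{i+1}-\nu_i\|_1\le2\beta$ and $1/2\le\|\nu_i\|_1\le1$.*

*(b) If $A=\{e_{z_i}>\alpha\}$ for some $\alpha$, then $r_i\ge\min\{1,\beta/\sqrt{\nu_i(A)}\}$ on $A$.*

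*Proof.* Group the support of $\nu_i$ by the value of $e_{z_i}$, in decreasing order. Let $0=\omega_0<\omega_1<\dots<\omega_\ell\le1$ be the cumulative masses of the groups. On the $j$th group, $u_i=\omega_j$. So the deleted mass is at most
$$\beta\sum_j\frac{\omega_j-\omega_{j-1}}{\sqrt{\omega_j}}\le\beta\int_0^1\frac{du}{\sqrt u}=2\beta.$$
Since $2\beta m=1/2$, part (a) follows. For (b), if $f\in A$ then every $g$ with $e_{z_i}(g)\ge e_{z_i}(f)$ lies in $A$. Hence $u_i(f)\le\nu_i(A)$. ∎

For the next two lemmas, fix a scale $\gamma$ and a comparison tree labeled by blocks $B_v=(z_{v,1},z_{v,2},\dots)$. At each internal node $v$, thin $\pi_{v1}$ along $B_v$ to obtain $\nu_{v,i}$ and $r_{v,i}$. Define
$$A_{v,i}=\{e_{z_{v,i}}>2\gamma\},\qquad p_{v,i}=\nu_{v,i}(A_{v,i}),\qquad\bar p_{v,i}=\pi_{v0}(e_{z_{v,i}}>\gamma).$$
The first lemma compares deletion at rate $q$ with complete deletion on a random $q$-fraction of the rounds.

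**Lemma 5.2.** *Let $d=\mathrm{sfat}_\gamma(\mathcal F)<\infty$ and $q,\lambda\in(0,1]$. Let $I$ be a set of pairs $(v,i)$, each satisfying $r_{v,i}\ge q$ on $A_{v,i}$. Then*
$$\sum_{(v,i)\in I}P_v\,(p_{v,i}-3\bar p_{v,i}-\lambda)\le\frac{3d}q\ln\frac4\lambda.$$

*Proof.* Let $I_v=\{i:(v,i)\in I\}$. Form a random list $S_v$ by keeping each $z_{v,i}$ with $i\in I_v$ independently with probability $q$.

Fix $f$, and decompose the event $f\in\mathrm{Err}_{2\gamma}(S_v)$ according to the first kept index $i$ with $f\in A_{v,i}$. This gives
$$\begin{aligned}\Pr[f\in\mathrm{Err}_{2\gamma}(S_v)]&=\sum_{i\in I_v}q\,\mathbf 1_{A_{v,i}}(f)\prod_{i'\in I_v,\ i'<i}\big(1-q\mathbf 1_{A_{v,i'}}(f)\big)\\&\ge q\sum_{i\in I_v}\mathbf 1_{A_{v,i}}(f)\prod_{i'<i}\big(1-r_{v,i'}(f)\big).\end{aligned}$$
Averaging over $f\sim\pi_{v1}$,
$$\mathbb E\,\pi_{v1}(\mathrm{Err}_{2\gamma}(S_v))\ge q\sum_{i\in I_v}p_{v,i}.$$
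A union bound gives $\mathbb E\,\pi_{v0}(\mathrm{Err}_\gamma(S_v))\le q\sum_{i\in I_v}\bar p_{v,i}$, and $\mathbb E|S_v|=q|I_v|$.

Relabel the tree by the lists $S_v$, which changes neither $P_v$ nor any $\pi_v$. Apply Lemma 4.2, take expectations over the lists, and divide by $q$. ∎

**Lemma 5.3.** *Let $d=\mathrm{sfat}_\gamma(\mathcal F)<\infty$ and $\lambda\in(0,1]$. Then, summing over all pairs,*
$$\sum_{(v,i)}P_v\,(p_{v,i}-6\bar p_{v,i}-\lambda)\le3d\ln\frac4\lambda+240\,md.$$

*Proof.* Partition the pairs into $I_\infty=\{(v,i):p_{v,i}\le\beta^2\}$ and
$$I_j=\{(v,i):p_{v,i}>\beta^2,\ \ 4^{-j-1}<p_{v,i}\le4^{-j}\},\qquad j\ge0.$$
By Lemma 5.1(b), Lemma 5.2 applies to $I_\infty$ with $q=1$. So $I_\infty$ contributes at most $3d\ln(4/\lambda)$.

For $(v,i)\in I_j$ we have $2^j\beta\le\beta/\sqrt{p_{v,i}}<1$. Thus, if $I_j$ is nonempty, Lemma 5.2 applies to it with $q=2^j\beta$ and with $\lambda_j=4^{-j}/8$ in place of $\lambda$. On $I_j$ we have $p_{v,i}\ge2\lambda_j$, and hence
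$$p_{v,i}-6\bar p_{v,i}-\lambda\le2(p_{v,i}-3\bar p_{v,i}-\lambda_j).$$
So the sets $I_j$ together contribute at most
$$\sum_{j\ge0}\frac{6d\ln(32\cdot4^j)}{2^j\beta}=\frac{6d\ln2}\beta\sum_{j\ge0}\frac{5+2j}{2^j}=\frac{84\,d\ln2}\beta\le240\,md.\qquad∎$$

We now integrate over scales and run Algorithm 1 with whole blocks as its inputs.

**Lemma 5.4.** *For every real $U\ge1$ there is a rule $\mathcal A_U$ that chooses $\pi^{(j)}\in\Delta^\circ(\mathcal F)$ from $B_1,\dots,B_{j-1}$ and has the following property. For all blocks $B_1,\dots,B_n$ of total length at most $U$,*
$$\sum_{j=1}^n\mathrm{cost}(\pi^{(j)},B_j)\le C_1\Psi_{U,\eta}(s)+12\inf_{f\in\mathcal F}\sum_{j=1}^n\sum_{z\in B_j}e_z(f),$$
*where $C_1=6000$.*

*Proof.* For $\gamma\in(0,1/2)$ write $d=s(\gamma)$ and set
$$(\lambda_\gamma,D_\gamma)=\begin{cases}(0,\ 0)&d=0,\\\big(d/U,\ \ 3d\ln(4U/d)+240md\big)&0<d<\eta U,\\(1,\ 0)&d\ge\eta U.\end{cases}$$
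Every comparison tree labeled by blocks satisfies, at scale $\gamma$,
$$\sum_{(v,i)}P_v\,(p_{v,i}-6\bar p_{v,i}-\lambda_\gamma)\le D_\gamma.\tag{5}$$
In the middle case this is Lemma 5.3. In the first case, let $\lambda\downarrow0$ in that lemma. In the last case, which includes $d=\infty$, every summand is nonpositive.

Define
$$c(\pi,B)=\mathrm{cost}(\pi,B)-2|B|\int_0^{1/2}\lambda_\gamma\,d\gamma,\qquad h_B=12\sum_{z\in B}e_z.$$
The measures $\nu_{v,i}$ do not depend on $\gamma$. So integrating (5) against $2\,d\gamma$ and using (3) gives $\mathrm{val}(\tau)\le2\int_0^{1/2}D_\gamma\,d\gamma$ for every $\tau$.

Let $\mathcal A_U$ be Algorithm 1 for this cost and these penalties, with $\delta=\Psi_{U,\eta}(s)$. By Lemma 4.1,
$$\sum_j\mathrm{cost}(\pi^{(j)},B_j)\le2\int_0^{1/2}(U\lambda_\gamma+D_\gamma)\,d\gamma+\delta+\inf_f\sum_jh_{B_j}(f).$$
In the middle case, $m\le12/\eta$ gives
$$U\lambda_\gamma+D_\gamma\le6d+3d\ln(U/d)+2880\,d/\eta\le2886\,\psi_{U,\eta}(d).$$
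In the other two cases, $U\lambda_\gamma+D_\gamma=\min\{U,d/\eta\}\le\psi_{U,\eta}(d)$. Since $2\cdot2886+1\le C_1$, the lemma follows. ∎

### 5.2 The stable learning algorithm

Abbreviate $\Psi(U)=\Psi_{U,\eta}(s)$. By Lemma A.1(a), there are real numbers $m=U_0<U_1<\cdots$ tending to infinity with $\Psi(U_k)=2^k\Psi(m)$.

The algorithm runs two *tracks*, each of which partitions time into intervals of length at most $m$. Intervals of track $0$ begin at the rounds $t\equiv1\pmod{2w}$. Intervals of track $1$ begin at $t=1$ and at the rounds $t\equiv w+1\pmod{2w}$. The *phase* of an interval is the least $k$ such that its last round is at most $U_k$.

> **Algorithm 2: Stable Proper Learner.** Each track keeps its own copy of $\mathcal A_{U_k}$ for every $k$. For $t=1,2,\dots$:
>
> 1. For $b\in\{0,1\}$: if an interval of track $b$ with phase $k$ begins at $t$, let $\nu_t^b$ be the next output of that track's copy of $\mathcal A_{U_k}$. Otherwise, obtain $\nu_t^b$ from $\nu_{t-1}^b$ by one thinning step with the example $z_{t-1}$.
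> 2. Set $\theta_t=\mathrm{dist}(t-1,2w\mathbb Z)/w$ and $\zeta_t=\theta_t\nu_t^0+(1-\theta_t)\nu_t^1$.
> 3. Play $\mu_t=\zeta_t/\|\zeta_t\|_1$ and receive $z_t$.
> 4. Whenever an interval ends, pass its examples as one block to the copy that started it.

**Theorem 5.5** (Optimal stable proper learning). *Algorithm 2 is proper and $\eta$-stable. For every $T$ and every sequence of examples,*
$$\mathrm{Loss}_T\le32\,C_1\,\Psi_{T,\eta}(s)+48\,L_T^\star.$$

*Proof.* By Lemma 5.1(a), $\|\zeta_t\|_1\ge1/2$. Hence $\mu_t\in\Delta^\circ(\mathcal F)$, and $\mu_t\le2(\nu_t^0+\nu_t^1)$ pointwise.

*Stability.* Write
$$\zeta_{t+1}-\zeta_t=(\theta_{t+1}-\theta_t)(\nu_t^0-\nu_t^1)+\theta_{t+1}(\nu_{t+1}^0-\nu_t^0)+(1-\theta_{t+1})(\nu_{t+1}^1-\nu_t^1).$$
If track $0$ begins an interval at $t+1$, then $\theta_{t+1}=0$. If track $1$ does, then $\theta_{t+1}=1$. So only thinning steps contribute to the last two terms, and $\|\zeta_{t+1}-\zeta_t\|_1\le2/w+2\beta$. Therefore
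$$\|\mu_{t+1}-\mu_t\|_1\le\frac{2\|\zeta_{t+1}-\zeta_t\|_1}{\|\zeta_t\|_1}\le\frac8w+8\beta=\frac9w\le2\eta.$$

*The loss when $T<m$.* Let $\rho=\sup_{f,g\in\mathcal F}\sup_x|f(x)-g(x)|$. Every proper learner has $\mathrm{Loss}_T\le L_T^\star+\rho T$. Since $s(\alpha)\ge1$ for $\alpha<\rho$,
$$\Psi(T)\ge\rho\min\{T,1/\eta\}\ge\rho T/12.$$
This gives the bound.

*The loss when $T\ge m$.* Fix a track $b$. Its intervals that meet $[1,T]$ all end by round $2T$. Let $\bar k$ be the largest of their phases. Either $\bar k=0$ or $U_{\bar k-1}<2T$. By Lemma A.1(a), in both cases $\Psi(U_{\bar k})\le4\Psi(T)$. Hence
$$\sum_{k\le\bar k}\Psi(U_k)\le8\Psi(T).$$

The intervals of phase $k$ are disjoint and lie in $[1,U_k]$, so Lemma 5.4 applies to each phase. We cut the final block at round $T$. This is allowed because the distribution chosen for a block does not depend on that block. The optimal losses of the separate phases sum to at most $L_T^\star$. Thus
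$$\sum_{t=1}^T\langle\nu_t^b,e_{z_t}\rangle\le8C_1\Psi(T)+12L_T^\star.$$
Add the bounds for the two tracks and use $\mu_t\le2(\nu_t^0+\nu_t^1)$. ∎

The absolute loss enters the argument only through integration over scales, so other losses can be treated in the same way.

**Corollary 5.6** (Power losses). *Let $\kappa>0$, and define $\mathrm{Loss}_T$ and $L_T^\star$ using the loss $|f(x)-y|^\kappa$. Then Theorem 1.1 and Proposition 1.2 hold with*
$$\int_0^1\psi_{T,\eta}(s(\alpha))\,\kappa\alpha^{\kappa-1}\,d\alpha$$
*in place of $\Psi_{T,\eta}(s)$, and with constants depending only on $\kappa$.*

*Proof.* Use $e_z^\kappa$ in the definition of $\mathrm{cost}$, and integrate (5) against $2^\kappa\kappa\gamma^{\kappa-1}d\gamma$ on $(0,1/2)$. Under this measure, $\mathbf 1[e>2\gamma]$ integrates to $e^\kappa$ and $\mathbf 1[e>\gamma]$ to at most $2^\kappa e^\kappa$. This yields Lemma 5.4 for the new loss, with constants depending on $\kappa$. Lemma A.1(a) and the proof of Theorem 5.5 carry over, using $(e+\rho)^\kappa\le2^\kappa(e^\kappa+\rho^\kappa)$ when $T<m$.

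For the lower bound, use the constructions of Appendix B. An error in stage $i$ now costs $(a_i/2)^\kappa$, and identity (6) below holds for the measure $\kappa\alpha^{\kappa-1}d\alpha$ with $a_i^\kappa$ in place of $a_i$. ∎

## Appendix A. Miscellaneous lemmas

For a profile $s$ and $i\ge1$, let $a_i=\sup\{\alpha:s(\alpha)\ge i\}$, with $\sup\emptyset=0$. The sequence $(a_i)$ is non-increasing. For any $k\in\mathbb N$ and weights $\xi_1,\dots,\xi_k$,
$$\int_0^1\sum_{i\le\min\{k,s(\alpha)\}}\xi_i\;d\alpha=\sum_{i\le k}a_i\xi_i.\tag{6}$$
Write $\Psi_{T,\eta}(s)=J_1+J_2$, where $J_1$ and $J_2$ are the integrals of the first and second terms of $\psi_{T,\eta}$.

**Lemma A.1.** *Let $s$ be a profile and $T\in\mathbb N$.*

*(a) If $s\not\equiv0$, then $U\mapsto\Psi_{U,\eta}(s)$ is continuous, strictly increasing and unbounded on $(0,\infty)$, and $\Psi_{2U,\eta}(s)\le2\Psi_{U,\eta}(s)$.*

*(b) $J_1\le\sum_{i\le T}a_i\ln(eT/i)\le4J_1$.*

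*(c) $R_T(s)=\int_0^1\min\{T,s(\alpha)\}\,d\alpha=\sum_{i\le T}a_i$, and $\Psi_{T,\eta}(s)\le(\ln(eT)+1/\eta)R_T(s)$.*

*Proof.* (a) For $1\le d\le\infty$, the function $U\mapsto\psi_{U,\eta}(d)$ is concave and strictly increasing, and it lies between $\ln(1+U)$ and $2U$. Integrating over $\alpha$ gives all the claims.

(b) For $d\ge1$ let $n=\min\{d,T\}$. Using $(n/e)^n\le n!\le n^n$ and the monotonicity of $d\ln(1+T/d)$ in $d$,
$$d\ln\Big(1+\frac Td\Big)\le n\ln\frac{eT}n\le\sum_{i\le n}\ln\frac{eT}i\le n\ln\frac{e^2T}n\le4d\ln\Big(1+\frac Td\Big).$$
Now apply (6).

(c) Every expression in the infimum defining $R_T(s)$ is at least $\int_0^1\min\{T,s(\alpha)\}\,d\alpha$, with equality at $\alpha=a_T$. The second equality is (6). Finally, $J_1\le\ln(eT)R_T(s)$ by (b), and $J_2\le R_T(s)/\eta$. ∎

*Proof of Corollary 1.3.* By Theorem 5.5 and Proposition 1.2, the optimal loss is $\Theta(\Psi_{T,\eta}(s))$. The first row is then immediate. For a constant profile the classes in Appendix B take values in $\{0,1/2\}$, so doubling them gives binary classes.

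For the other rows, Lemma A.1(b) and (6) give
$$\Psi_{T,\eta}(s)=\Theta\Big(\sum_{i\le T}a_i\ln\frac{eT}i+\frac1\eta\sum_{i\le\eta T}a_i\Big),\qquad a_i=i^{-1/p}.$$
For $p<1$, $p=1$ and $p>1$ respectively, the first sum has order $\log T$, $\log^2T$ and $T^{1-1/p}$. The sum $\sum_{i\le\eta T}a_i$ has order $1$, $\log(\eta T)$ and $(\eta T)^{1-1/p}$. ∎

## Appendix B. Proof of Proposition 1.2

We give one class that forces loss $J_1/160$ and another that forces loss $J_2/32$. The larger of these numbers is at least $(J_1+J_2)/192$. We may assume $a_1>0$, and we omit all indices with $a_i=0$, since they contribute nothing.

The adversaries below inspect only $\mu_t$, which is determined by the past examples. So each produces a fixed sequence. For a learner with internal randomness, apply them to the marginal law of its hypothesis, which inherits $\eta$-stability by convexity.

**The classes.** Given positive integers $n_1,\dots,n_k$, let $\mathcal X$ be a disjoint union of parts $X_i$ with $|X_i|=n_i+1$. A hypothesis marks exactly one point in each part. It takes the value $a_i/2$ at the marked point of $X_i$, and $0$ at all unmarked points. Let $\mathcal F$ consist of all such hypotheses.

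Consider a tree that is $\alpha$-shattered by $\mathcal F$. Each of its points lies in a part with $a_i/2\ge\alpha$. The upper branch forces that point to be marked, and the lower branch forces it to be unmarked. The points on the all-upper path are distinct, since the lower branch at a repeated point could not be realized. One hypothesis marks all of them, so they lie in distinct parts. Hence
$$\mathrm{sfat}_\alpha(\mathcal F)\le|\{i:a_i>\alpha\}|\le s(\alpha).$$

Both adversaries work in stages $i=1,\dots,k$. Stage $i$ presents at most $n_i$ distinct points of $X_i$, always with label $0$, so the sequence is realizable. Any unused rounds repeat the last example.

**The cost of properness.** Take $k=\lceil T/4\rceil$ and $n_i=\lfloor(T/i)^{1/4}\rfloor$. Stage $i$ will last at most $n_i^2$ rounds. The stages fit within the horizon because
$$\sum_{i\le k}n_i^2\le\sqrt T\,(2\sqrt k-1)\le\sqrt T\,(\sqrt{T+3}-1)\le T.$$

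Each stage is a version of the singleton argument of [CM26]. Write $n=n_i$ and start with $Q=\emptyset$. In each round, consider the law of the marked point of $X_i$ under $\mu_t$.

- If $Q$ has probability at least $1/2$, present the most likely point of $Q$.
- Otherwise, present the most likely point of $X_i\setminus Q$ and add it to $Q$.

Stop when $|Q|=n$ or when $n^2$ rounds have passed.

Let $\mathsf H_n=\sum_{j\le n}1/j$. If $|Q|$ reaches $n$, the rounds that enlarged $Q$ have total error probability at least $\frac12\sum_{j=2}^{n+1}1/j\ge\mathsf H_n/4$. Otherwise there were $n^2$ rounds, each with error probability at least $1/(2(n+1))$, for a total of at least $n/4\ge\mathsf H_n/4$. Moreover,
$$\mathsf H_n\ge\max\{1,\ln(n+1)\}\ge\max\Big\{1,\frac14\ln\frac Ti\Big\}\ge\frac15\ln\frac{eT}i.$$
Each error costs $a_i/2$. The terms $a_i\ln(eT/i)$ are non-increasing and $k\ge T/4$, so Lemma A.1(b) gives
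$$\mathrm{Loss}_T\ge\frac1{40}\sum_{i\le k}a_i\ln\frac{eT}i\ge\frac1{160}\sum_{i\le T}a_i\ln\frac{eT}i\ge\frac{J_1}{160}.$$

**The cost of stability.** Take $\ell=\min\{T,\lceil1/(4\eta)\rceil\}$, $k=\lfloor T/\ell\rfloor$, and $n_i=1$ for all $i$. In the first round of stage $i$, one of the two points of $X_i$ is marked with probability at least $1/2$. Present that point for $\ell$ rounds. By stability, the probability that it is marked stays at least $1/2-(\ell-1)\eta\ge1/4$. By (6),
$$\mathrm{Loss}_T\ge\frac\ell8\sum_{i\le k}a_i=\frac18\int_0^1\min\{\ell k,\ \ell s(\alpha)\}\,d\alpha\ge\frac{J_2}{32}.$$
The last step uses $\ell k\ge T/2$ and $\ell d\ge\min\{T,d/(4\eta)\}$ for $d\ge1$. This proves Proposition 1.2. ∎

**Improper learners.** Take $k=T$ and $n_i=1$. In round $i$, present a point of $X_i$ with whichever label in $\{0,a_i/2\}$ gives the larger expected loss. This sequence is realizable, and any learner, proper or not, loses at least $\frac14\sum_{i\le T}a_i=R_T(s)/4$ on it. Together with the improper $O(R_T(s))$ upper bound of [DG22, Proposition 4.1], this gives the worst-case improper rate quoted in Section 1.1.
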